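# Unsupervised Class Recovery by Self-Labelling at the Optimal Training Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster discrimination learns without labels by alternately assigning pseudo labels and fitting a supervised model to them. Existing guarantees for general models do not say how much supervised training is needed to reach the true classes from random labels. We determine this amount. Let $\mathcal H$ be the model class, accessed through a supervised fitting oracle. Let $m$ be the number of views of each instance, and let $\theta<1$ bound the correlation between two views of any feature with zero mean in every class. When augmentation preserves the classes, the optimal worst-case training cost is

$$|\mathcal H|^{\,\theta+(1-\theta)/m}$$

up to polylogarithmic factors. Our algorithm handles an unknown number of unbalanced classes, uses polynomially many instances in $\ln|\mathcal H|$, and tolerates a small rate of class changes. The lower bound holds for every adaptive labelling rule. We also show that the exponential cost is spent entirely on the first weak signal. If the initial features distinguish the classes even slightly, two views and polynomially many fits suffice for every $\theta<1$.

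## 1. Introduction

Many methods for unsupervised representation learning train a network on labels that it produced itself [2, 10, 11, 22]. CoKe, by Qian et al. [22], is a particularly bare example. It draws one view of each instance per epoch, stores one label per instance, and uses dual variables to keep clusters above a minimal size. The encoder is trained only by ordinary supervised learning. What makes this work is the link between views of one instance. In an ablation in [22], labels stored from the previous epoch give 64.5% accuracy on ImageNet, while labels from the current epoch give at most 0.4%.

It is not known when such a procedure finds the true classes. The analysis in [22] bounds the regret of the assignment step and shows that a safeguarded iteration does not increase the loss. Other work shows that global minimizers of suitable consistency losses recover the classes [14, 23], but assumes that these non-convex losses can be minimized. This leaves the premise of self-labelling open: if supervised training is available as a subroutine, can it replace the labels, and at what cost?

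We answer this question for an arbitrary finite model class $\mathcal H$. The answer depends on one number,

$$\lambda=\theta+\frac{1-\theta}{m}.\tag{1}$$

It bounds the fraction of its variance that a feature unrelated to the classes keeps after averaging over $m$ views. Training cost about $|\mathcal H|^\lambda$ is sufficient (Theorem 1) and necessary (Theorem 3). One view gives nothing over exhaustive search. Two views that are independent given the class give a square root. Further epochs lower the exponent toward $\theta$, which only stronger augmentation can reduce.

The optimal method has two steps. The first gives each instance a random label, keeps it for all $m$ views, and fits the model with a price on cluster size. The second amplifies any weak correlation with the classes by solving a convex problem through supervised fits. This step has polynomial cost and can also start from the features of an untrained network (Theorem 2). It differs from plain retraining on the previous labels, whose worst-case basin of attraction we determine for two balanced classes (Proposition 1).

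## 2. Related Work

### 2.1. Cluster Discrimination

DeepCluster [10] was motivated by the observation that a random convolutional network already carries a weak class signal. SeLa [2] and SwAV [11] prevent collapse by balancing the clusters, and CoKe [22] only bounds their sizes from below. The clustering phase has been analyzed for a fixed representation [19, 21, 22]. Training on random targets was proposed by Bojanowski and Joulin [8]. We take stored labels and size prices from [22], and random targets from [8].

### 2.2. Learning from Several Views

Blum and Mitchell [6] amplify a weak predictor when the views are independent given the class. Balcan, Blum and Yang [4] weaken independence to expansion, but need learners that are never confidently wrong. Efficient algorithms are known for linear separators [3, 5] and some mixture models [13]. In particular, guessing a weak predictor at random and then amplifying it appears in [3]. Error bounds under expansion or spectral assumptions appear in [14, 17, 23]. To our knowledge, no earlier work determines the training cost for a general model class.

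### 2.3. Optimization Oracles

Our cost model follows Hazan and Koren [15], who found a tight square-root law for online learning with a fitting oracle. The first step of our method resembles the random search for long vectors in a convex body [9]. The second adapts seeded graph partitioning [1, 20] to the convex hull of $\mathcal H$, and is related to boosting with an agreement penalty [18]. The lower bound uses the geometry of random polytopes in the spirit of [12].

## 3. Proposed Method

### 3.1. Objective and Cost

An instance $z$ is drawn from an unknown distribution, and its views are i.i.d. given $z$. We write $x,x'$ for two views of one instance. Each view has a class $y(x)\in\{1,\dots,K\}$. Let $y_k$ equal $+1$ on class $k$ and $-1$ elsewhere. Norms and inner products refer to the distribution of one view. Define

$$\Pi f=E[f\mid y],\qquad \mathcal E(f)=\tfrac12E\,(f(x)-f(x'))^2,\qquad \alpha=\Pr[y(x)\ne y(x')].$$

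We make three assumptions.

- **(A1)** Every class has probability at least $\gamma$.
- **(A2)** If $\Pi r=0$, then $E[r(x)r(x')]\le\theta\|r\|^2$, where $0\le\theta<1$.
- **(A3)** The finite class $\mathcal H$ of real scores contains $y_1,\dots,y_K$. Each $h\in\mathcal H$ satisfies $|h|\le B$ and $E[h^2\mid y]\le1$.

Assumption (A2) is a spectral gap for the augmentation graph, of the kind used in [14]. Classifiers with values $\pm1$ satisfy the bounds in (A3) with $B=1$.

A *self-labelling method* may use the following operations, adaptively and with randomness.

1. Request a view of a new or old instance, with at most $m$ views per instance. This costs 1.
2. Evaluate a hypothesis on a view. This costs 1.
3. Give real weights $w$ to views already requested, and obtain
$$\mathrm{Fit}(w)\in\arg\max_{h\in\mathcal H}\sum_x w_xh(x).$$
This costs the number of nonzero weights, and at least 1. Ties are broken arbitrarily.

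For classifiers, Fit is weighted empirical risk minimization, and it covers every loss that is a sum over single views. The margin objective in Eqn. 1 of [22] is also linear in the representation.

The output is a function of the values of some listed hypotheses, each of which costs 1. Its *error* is the misclassification probability on a fresh view, under the best one-to-one matching of output labels to classes. The method knows $\gamma,\theta,B$ and $|\mathcal H|$, but not $K$. Below, $c$ and $C$ are positive absolute constants.

### 3.2. Clustering from Random Labels

We use one data set of $N$ instances, with views $x_{il}$ for $l\le m$, where $m\ge2$. For a function $u$, let $\bar u$ be its average over the views of an instance. If $\Pi r=0$, then (A2) gives

$$E\,\bar r^{\,2}=\tfrac1m\|r\|^2+\big(1-\tfrac1m\big)E[r(x)r(x')]\le\lambda\|r\|^2.\tag{2}$$

In contrast, a function of the class keeps almost all of its variance. With Gaussian labels, the normalized score of the true class is thus a standard Gaussian, while the best spurious score is at most about $\sqrt{2\lambda\ln|\mathcal H|}$. The true class wins with probability at least about $|\mathcal H|^{-\lambda}$. A small class has less variance than a balanced spurious split, and we correct for this with a price on cluster size.

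For a signal strength $a\in(0,1]$ and an accuracy $\varepsilon\in(0,1)$, set

$$\eta=\Big(\frac{a\gamma}{20B}\Big)^2,\qquad \beta=\frac{\eta\gamma(1-\theta)}{16},\qquad \Delta=\frac{a\gamma^2}{32B},$$

$$\alpha_0=\frac{(1-\theta)\beta\Delta^2}{40},\qquad \varepsilon_1=\min\Big\{\alpha_0,\frac{\varepsilon\gamma(1-\theta)}6\Big\}.$$

The method maintains a partition of the view space into *cells*. A cell $S$ is *accurate* if it differs from a union of classes $S^*$ on a set of probability at most $\eta$. A function is a *hint* for $S$ if its means on two classes in $S^*$ differ by at least $a$.

Let $\hat\mu_h$ be the mean of $h$ over the sampled views in $S$, and put $\hat u_h=\mathbf 1_S(h-\hat\mu_h)$. Let $s=\sqrt{2\ln(16|\mathcal H|)}$. Draw independent labels $g_i\sim\mathcal N(0,1)$ and an independent price $\rho$, uniform on $[-2s/\sqrt\gamma,\,2s/\sqrt\gamma]$. Define

$$\mathrm{Seed}(S)\in\arg\max_{h\in\mathcal H}\Big\{\frac1{m\sqrt N}\sum_{i,l}g_i\,\hat u_h(x_{il})+\rho\hat\mu_h\Big\}.\tag{3}$$

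The objective is linear in $h$, so this is one call to Fit. The next two lemmas assume that the data set is *representative*, a uniform convergence event defined in Appendix A.1.

**Lemma 1.** *Let $\delta\in(0,1]$, $a=\delta\gamma^{3/2}/70$ and $\alpha\le\alpha_0$. If $S$ is an accurate cell and $S^*$ contains at least two classes, then $\mathrm{Seed}(S)$ is a hint with probability at least*

$$q=c\,a\gamma^{3/2}s^{-1}|\mathcal H|^{-\lambda-\delta}.$$

### 3.3. Discrimination

Let $\mathcal F=\mathrm{conv}(\mathcal H\cup-\mathcal H)$. To amplify a hint, we seek the most view-invariant $f\in\mathcal F$ whose correlation with a target $u$ is at least $b$. This constraint excludes collapse and keeps the problem convex. The routine $\mathrm{Refine}(u,b)$ applies $k=\lceil CB^4/\varepsilon_1^3\rceil$ Frank–Wolfe steps to

$$\Phi(f)=\frac1{2N}\sum_i\big(f(x_{i1})-f(x_{i2})\big)^2+\frac6{\varepsilon_1^2}\Big(b-\frac{\varepsilon_1}4-\frac1N\sum_if(x_{i1})u(x_{i1})\Big)_+^2.\tag{4}$$

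Each step calls Fit on $\pm\nabla\Phi(f)$ and averages the better signed hypothesis into $f$. The pseudo label of a view is thus the score of the other view minus its own score, plus a multiple of $u$ when the constraint is violated.

**Lemma 2.** *Consider a call $f=\mathrm{Refine}(u,b)$ in Algorithm 1. If some $f^\circ\in\mathcal F$ has $\langle f^\circ,u\rangle\ge b$, then*

$$\langle f,u\rangle\ge b-\varepsilon_1,\qquad \mathcal E(f)\le\mathcal E(f^\circ)+\varepsilon_1.$$

> **Algorithm 1: Self-labelling from random labels**
>
> Start with the whole view space as the only cell. Repeat $\lceil20/(\gamma^2q)\rceil$ times:
>
> 1. Pick a cell $S$ uniformly at random, and let $h=\mathrm{Seed}(S)$.
> 2. Let $f=\mathrm{Refine}(\hat u_h,\,a\gamma/2)$.
> 3. Test $V=\{f>\tau\}$ for each $\tau\in\Delta\mathbb Z\cap[-1,1]$. The set passes if it separates $x_{i1}$ from $x_{i2}$ for at most $2\beta N$ instances, and both $S\cap V$ and $S\setminus V$ contain at least a fraction $\gamma/2$ of all sampled views.
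> 4. If some $V$ passes, replace $S$ by $S\cap V$ and $S\setminus V$ for the first such $V$.
>
> For each final cell $S_j$, let $f_j=\mathrm{Refine}(2\cdot\mathbf 1_{S_j}-1,\,1-2\eta)$. Return $x\mapsto\arg\max_jf_j(x)$.

**Theorem 1.** *Assume (A1)–(A3) and $m\ge2$. Let $\delta\in(0,1]$ and $\alpha\le c(1-\theta)^2\delta^4\gamma^{13}/B^4$. There is a self-labelling method that, with probability at least $0.9$, has error at most*

$$\frac{51\,\alpha}{1-\theta}+\varepsilon.$$

*It uses at most $P$ instances and has cost at most $P\,|\mathcal H|^{\lambda+\delta}$, where $P$ is polynomial in $\ln|\mathcal H|$, $B$, $1/\gamma$, $1/\delta$, $1/\varepsilon$ and $1/(1-\theta)$.*

**Remark.** For $\alpha=0$, taking $\delta=1/\ln|\mathcal H|$ gives cost $\widetilde O(|\mathcal H|^\lambda)$. For fixed $\delta$, the tolerated $\alpha$ does not depend on $|\mathcal H|$. We have not optimized the polynomial factors. All proofs are in the appendix.

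### 3.4. Starting from Weak Features

Only the search for hints is expensive. If hints come with the initialization, the exponential factor disappears.

**Theorem 2.** *Assume (A1)–(A3). Suppose we can evaluate $L$ features bounded by $B$, and that for every two classes some feature has class means differing by at least $a\in(0,1]$. If $\alpha\le c(1-\theta)^2a^4\gamma^7/B^4$, the error guarantee of Theorem 1 is achieved with two views per instance. The cost is polynomial in $L$, $\ln|\mathcal H|$, $B$, $1/\gamma$, $1/a$, $1/\varepsilon$ and $1/(1-\theta)$.*

The features need not lie in $\mathcal H$, and the method is not told which feature distinguishes which classes.

## 4. Optimality

### 4.1. Lower Bound

No rule for assigning, weighting or storing pseudo labels improves the exponent.

**Theorem 3.** *Let $\theta\in[0,1)$, $m\ge1$, and let $n$ be sufficiently large. There are $n$ problems satisfying (A1)–(A3), with $|\mathcal H|=2n$, two equally likely classes and $\alpha=0$, for which the following holds. Suppose a method of cost at most $Q$ has error below $1/2$ with probability at least $1/2$ on each problem.*

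*(a) With scores bounded by $B=4\sqrt{\ln n}$, the problems can be chosen so that*
$$Q\ge c\,|\mathcal H|^\lambda/(\ln|\mathcal H|)^{3/2}.$$

*(b) If $\theta=0$ or $\lambda\le1/12$, they can be chosen with $\pm1$-valued classifiers so that*
$$Q\ge|\mathcal H|^\lambda\exp\big(-C\sqrt{m\ln|\mathcal H|}\big).$$

**Remark.** Part (a) matches Theorem 1 for every $\theta$ and every $m\ge2$. Part (b) gives the same exponent, for fixed $m$ in its range, against an oracle for arbitrary single-view losses. In these problems only the true score and its negative agree across views. An oracle that minimizes a loss on *pairs* of views would therefore find it in one call. The obstacle is specific to learning through pseudo labels.

### 4.2. Ablation: Plain Retraining

We now replace Refine by the plain update, which fits the labels that the previous model gave to another view:

$$h_{t+1}\in\arg\max_{h\in\mathcal H}E[h(x)h_t(x')].\tag{5}$$

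This is an idealized two-cluster version of the alternation in [22].

**Proposition 1.** *Assume (A2), (A3), two equally likely classes, $\alpha=0$, and $Eh=0$ for all $h\in\mathcal H$. Let $a_t=\langle h_t,y_1\rangle$ with $h_0\in\mathcal H$. If $a_0>\theta/(1-\theta)$, then $a_t\to1$ geometrically. For every $0<a_0<\min\{1,\theta/(1-\theta)\}$, there is such a problem on which (5) never leaves $h_0$.*

For $\theta\ge1/2$, plain retraining can thus stall arbitrarily close to the true classes. Theorem 2 has no such threshold when $\alpha=0$.

### 4.3. Comparison with the State of the Art

| Result | Assumption on views | Start | Training |
|---|---|---|---|
| [6] | independent given the class | weak predictor | learner tolerating random label noise |
| [4] | expansion | error-free confident set | learner from positive data |
| [14, 23] | spectral gap or expansion | none | global minimizer assumed |
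| Theorem 2 | spectral gap | weak features | polynomially many fits |
| Theorems 1, 3 | spectral gap | random labels | optimal cost $\widetilde\Theta(\lvert\mathcal H\rvert^\lambda)$ |

Our oracle must fit arbitrary labels, which is more than [6] asks of its learner.

## 5. Conclusion

We have determined the worst-case cost of recovering classes by self-labelling. Augmentation strength and the number of linked views set the exponent. A weakly informative initialization removes the exponential cost altogether. The results treat supervised training as an exact oracle and do not analyze stochastic gradient descent. For $\pm1$-valued classifiers with $\theta>0$ and $\lambda>1/12$, the upper bound holds, but we have not determined the exact exponent.

## A. Theoretical Analysis

### A.1. Preliminaries

**Energy.** The quadratic form $\mathcal E$ is positive semidefinite, and $\mathcal E(f)=\|f\|^2-E(E[f\mid z])^2\le\|f\|^2$. Its bilinear form satisfies

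$$E[\bar u\,\bar u']=\langle u,u'\rangle-(1-1/m)\,\mathcal E(u,u').\tag{6}$$

A function of the class with values in an interval of length $\ell$ has energy at most $\alpha\ell^2/2$. By (A2), whenever $|\Pi f|\le1$,

$$(1-\theta)\|f-\Pi f\|^2\le\mathcal E(f-\Pi f)\le2\mathcal E(f)+4\alpha.\tag{7}$$

By convexity, every $f\in\mathcal F$ has $E[f^2\mid y]\le1$. Hence $\|f\|\le1$ and $|\Pi f|\le1$.

**Representative data.** Refine starts at $0$ and uses $k$ fixed step sizes, with $k$ independent of $N$. It therefore has at most $(2|\mathcal H|)^k$ possible outputs. A *candidate set* is an intersection of at most $1/\gamma$ sets $\{f>\tau\}$ or $\{f\le\tau\}$, where $f$ is such an output and $\tau\in\Delta\mathbb Z\cap[-1,1]$. Appendix A.4 shows that all cells are candidate sets.

A *basic function* is $h\mathbf 1_S\mathbf 1_{y=j}$, where $S$ is a candidate set and $h$ is in $\mathcal H$, is the constant 1, or is a given feature. The logarithm of the number of basic functions is polynomial in the parameters. Let $\mathcal U$ be the set of their linear combinations whose coefficients have absolute sum at most $4B/\gamma$. The data set is *representative* if

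$$\Big|\frac1N\sum_iu(x_{il})u'(x_{il'})-E\,u(x_{1l})u'(x_{1l'})\Big|\le\zeta:=\frac{\varepsilon_1}8\tag{8}$$

for all $u,u'\in\mathcal U$ and $l,l'\le m$.

By bilinearity, accuracy $\zeta(\gamma/4B)^2$ on pairs of basic functions suffices. Hoeffding's inequality and a union bound give this with probability at least $0.95$ for polynomial $N$. Since $K\le1/\gamma$, all functions whose empirical moments appear below lie in $\mathcal U$. We fix a representative data set through Appendix A.4.

**Centering.** Let $S$ be accurate, with $S^*$ nonempty and $p=\Pr[S^*]$. For a hypothesis or given feature $h$, put

$$\mu_h=E[h\mid S^*],\qquad u_h=\mathbf 1_{S^*}(h-\mu_h),$$

$$v_h=\hat u_h-u_h=(\mathbf 1_S-\mathbf 1_{S^*})(h-\hat\mu_h)+\mathbf 1_{S^*}(\mu_h-\hat\mu_h).$$

The empirical mean of $\hat u_h$ is zero and $Eu_h=0$, so $|Ev_h|\le\zeta\le\eta$. Thus $p|\mu_h-\hat\mu_h|\le\eta+2B\eta$, which gives

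$$|\mu_h-\hat\mu_h|\le\frac{3B\eta}\gamma\le\frac{a\gamma}8,\qquad \|v_h\|\le2B\sqrt\eta+\frac{3B\eta}\gamma\le\frac{a\gamma}8.\tag{9}$$

### A.2. Proof of Lemma 1

Fix a class $j_0$ in $S^*$, of probability $\pi$. Write $u_*=u_{y_{j_0}}$, $\mu_*=\mu_{y_{j_0}}$ and $\sigma=\|u_*\|$. Then

$$\sigma^2=p(1-\mu_*^2)=4\pi(p-\pi)/p\ge2\gamma.$$

For $h\in\mathcal H$, let $r_h=u_h-\Pi u_h$ and $A_h=\|\Pi u_h\|_\infty$. By (A3),

$$\|r_h\|^2\le\|u_h\|^2\le p(1-\mu_h^2).$$

Since $\mu_h$ is an average of the class means in $S^*$, any $h$ with $A_h\ge a$ is a hint.

**Empirical norms.** Let $\langle u,u'\rangle_N=N^{-1}\sum_i\bar u_i\bar u'_i$ and $\omega=a\gamma$. We have $\alpha,\zeta\le\omega^2/400$, $\mathcal E(u_*)\le2\alpha$ and $\langle r_h,u_*\rangle=0$. Eqns. 2, 6, 8 and 9 give, for all $h$,

$$\|v_h\|_N\le\omega,\qquad \|r_h\|_N\le\sqrt{\lambda p(1-\mu_h^2)}+\omega,$$

$$\|u_*\|_N\ge\sigma-\omega\ge\sqrt\gamma,\qquad |\langle r_h,u_*\rangle_N|\le\sqrt{2\alpha}+\zeta\le\omega.$$

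The last bound uses Cauchy–Schwarz for $\mathcal E$.

**A favorable draw.** The Gaussian process $G(u)=N^{-1/2}\sum_ig_i\bar u_i$ has covariance $\langle\cdot,\cdot\rangle_N$. Let $e=u_*/\|u_*\|_N$ and $\xi=G(e)$, and write

$$G(u)=\xi\langle u,e\rangle_N+G'(u).$$

Then $\xi$ is standard Gaussian, $G'$ is independent of $\xi$, and $G'(u)$ has variance at most $\|u\|_N^2$. Put $t=s\sqrt{\lambda+\delta}$ and $\rho_*=s\sqrt\lambda\,p\mu_*/\sigma$. Note that $s\ge2$, $t+1\le2s$ and $|\rho_*|\le s/\sqrt\gamma$. Consider three independent events.

1. We have $t\le\xi\le t+1$. This has probability at least $ce^{-t^2/2}/s$, where $e^{-t^2/2}=(16|\mathcal H|)^{-\lambda-\delta}$.
2. We have $|\rho-\rho_*|\le s\omega$. This has probability $\omega\sqrt\gamma/2$.
3. We have $|G'(u)|\le s\|u\|_N$ for all $u\in\{r_h,v_h:h\in\mathcal H\}$, and $\sum_j|G'(\mathbf 1_{y=j})|\le4K$. The first condition fails with probability at most $4|\mathcal H|e^{-s^2/2}=1/4$. The second fails with probability at most $1/4$, by Markov's inequality.

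All three hold with probability at least $q$. Assume that they do.

**Comparing scores.** The objective in Eqn. 3 is

$$\mathrm{sc}(h)=G(\Pi u_h)+G(r_h)+G(v_h)+\rho\hat\mu_h.$$

Its terms satisfy

$$G(\Pi u_h)\le A_h(2s+4K)\le\frac{4sA_h}\gamma,\qquad G(r_h)\le s\sqrt{\lambda p(1-\mu_h^2)}+\frac{3s\omega}{\sqrt\gamma},$$

$$|G(v_h)|\le3s\omega,\qquad |\rho\hat\mu_h-\rho_*\mu_h|\le\frac{3s\omega}{\sqrt\gamma}.$$

The function $\phi(\mu)=s\sqrt{\lambda p(1-\mu^2)}+\rho_*\mu$ is concave on $[-1,1]$, and $\phi'(\mu_*)=0$. Hence, for every $h$,

$$\mathrm{sc}(h)\le\phi(\mu_*)+4sA_h/\gamma+9s\omega/\sqrt\gamma.$$

For the true score, $G(u_*)=\xi\|u_*\|_N\ge t(\sigma-\omega)$. Therefore

$$\mathrm{sc}(y_{j_0})\ge\phi(\mu_*)+(t-s\sqrt\lambda)\sigma-8s\omega/\sqrt\gamma.$$

Finally, $(t-s\sqrt\lambda)\sigma\ge s\delta\sqrt{2\gamma}/(1+\sqrt2)\ge s\delta\sqrt\gamma/2$. Every maximizer $h$ thus satisfies

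$$4A_h/\gamma\ge\sqrt\gamma\,(\delta/2-17a)\ge\delta\sqrt\gamma/4,$$

and so $A_h\ge a$. ∎

### A.3. Proof of Lemma 2

We use the Frank–Wolfe bound [16, Theorem 1]. Suppose a differentiable convex function on a compact convex set satisfies

$$\Phi(f+t(f'-f))\le\Phi(f)+t\,\nabla\Phi(f)\cdot(f'-f)+C_\Phi t^2/2$$

for all feasible $f,f'$ and $t\in[0,1]$. Then $k$ steps, of sizes $2/(j+2)$ for $j=0,1,\dots$, give suboptimality at most $2C_\Phi/(k+2)$.

Here $|f|\le B$ and $|u|\le2B$, so $C_\Phi=O(B^4/\varepsilon_1^2)$. The output therefore has $\Phi(f)\le\Phi(f^\circ)+\varepsilon_1/4$.

By Eqn. 8, empirical energies and correlations are within $\varepsilon_1/4$ of their expectations. The penalty thus vanishes at $f^\circ$, and

$$\Phi(f)\le\mathcal E(f^\circ)+\varepsilon_1/2\le3/2.$$

The first term of Eqn. 4 gives $\mathcal E(f)\le\mathcal E(f^\circ)+3\varepsilon_1/4$. The second shows that the empirical correlation is at least $b-3\varepsilon_1/4$. Hence $\langle f,u\rangle\ge b-\varepsilon_1$. ∎

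### A.4. Proof of Theorems 1 and 2

Assume $\alpha\le\alpha_0$, and note that $\alpha_0=c(1-\theta)^2a^4\gamma^7/B^4$.

**Step 1: every accepted split follows the classes.** Suppose $V$ passes, and let $v=2\cdot\mathbf 1_V-1$. By Eqn. 8, $V$ separates two views with probability at most $3\beta$, so $\mathcal E(v)\le6\beta$. Eqn. 7 gives

$$\|v-\Pi v\|^2\le16\beta/(1-\theta)=\eta\gamma.$$

Thus $V$ differs from the union of classes $\{\Pi v>0\}$ on a set of probability at most $\eta\gamma$.

We claim that the cells correspond to a partition of the classes into nonempty groups, and that a cell of depth $D$ is within $D\eta\gamma$ of its group. This holds initially. If it holds before a split, there are at most $K$ cells, so the two children have depth at most $K$. They are within $K\eta\gamma\le\eta$ of the two parts into which $\{\Pi v>0\}$ divides the parent's group. Each child has probability at least $\gamma/2-\zeta>\eta$, so both parts are nonempty. This proves the claim. In particular, all cells are accurate candidate sets.

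**Step 2: every hint produces a split.** Let $h$ be a hint for $S$, with $|h|\le B$. Some class $j$ in $S^*$ has $|E[h\mid y=j]-\mu_h|\ge a/2$. Since $Eu_h=0$,

$$|\langle y_j,u_h\rangle|=2\,|E[u_h\mathbf 1_{y=j}]|\ge a\gamma.$$

By Eqn. 9, one of $\pm y_j$ is feasible for $\mathrm{Refine}(\hat u_h,a\gamma/2)$. Its energy is at most $2\alpha$. Lemma 2 and Eqns. 7 and 9 give

$$\langle f,u_h\rangle\ge\frac{a\gamma}4,\qquad \|f-\Pi f\|^2\le\frac{10\alpha_0}{1-\theta}=\frac{\beta\Delta^2}4.$$

As $\|u_h\|\le B$, it follows that $\langle\Pi f,u_h\rangle\ge a\gamma/8$. The function $u_h$ has mean zero and is supported on $S^*$. Hence the values of $\Pi f$ on $S^*$ span an interval of length at least $a\gamma/(8B)$.

The $K$ class means of $f$ cut this interval into at most $1/\gamma$ pieces, one of length at least $4\Delta$. So some grid point $\tau$ separates two classes of $S^*$ and is at distance at least $\Delta$ from every class mean. By Chebyshev's inequality, $V=\{f>\tau\}$ differs from $\{\Pi f>\tau\}$ on a set of probability at most $\beta/4$.

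Consequently, $V$ separates two views with probability at most $\alpha+\beta/2\le\beta$. Both parts of $S$ have probability at least $\gamma-\eta-\beta/4\ge3\gamma/4$. By Eqn. 8, $V$ passes.

**Step 3: all classes are separated.** While some cell represents several classes, a round selects such a cell with probability at least $\gamma$. It then splits the cell with probability at least $q$. The expected number of rounds needed for all $K-1$ splits is at most $1/(\gamma^2q)$. By Markov's inequality, the algorithm completes them with probability at least $0.95$.

**Step 4: the final error.** Number the cells by their classes, and let $\hat y_j=2\cdot\mathbf 1_{S_j}-1$. Since $\langle y_j,\hat y_j\rangle\ge1-2\eta$, Lemma 2 gives

$$\mathcal E(f_j)\le\mathcal E(y_j)+\varepsilon_1,\qquad \|f_j-\hat y_j\|^2\le6\eta.$$

Thus $\|f_j-y_j\|^2\le20\eta$. By (A1), $|\Pi f_j-y_j|\le\sqrt{20\eta/\gamma}\le\sqrt\gamma/2$ everywhere. In particular, $\mathcal E(y_j-\Pi f_j)\le\gamma\alpha/2$.

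Write $f_j-\Pi f_j=f_j-y_j+(y_j-\Pi f_j)$. By (A2),

$$(1-\theta)\|f_j-\Pi f_j\|^2\le3\big(2\mathcal E(y_j)+\varepsilon_1+\gamma\alpha/2\big).$$

On class $j$ we have $\Pi f_j-\Pi f_{j'}\ge1$ for every $j'\ne j$. A mistake at $x$ therefore forces $\sum_j(f_j-\Pi f_j)^2(x)\ge1/2$. Since $\sum_j\mathcal E(y_j)=4\alpha$, the error is at most

$$2\sum_j\|f_j-\Pi f_j\|^2\le\frac{51\alpha+6K\varepsilon_1}{1-\theta}\le\frac{51\alpha}{1-\theta}+\varepsilon.$$

Including the event that the data are representative, the success probability is at least $0.9$.

**Cost.** The size test allows at most $2/\gamma$ cells on any data set, so each round has polynomial cost.

For Theorem 1, use only $\min\{m,\lceil2/\delta\rceil\}$ views per instance. This raises $\lambda$ by at most $\delta/2$. Then apply Lemma 1 with $\delta/2$.

For Theorem 2, take $m=2$ and replace Seed by a uniformly random given feature. This is a hint with probability at least $q=1/L$. ∎

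### A.5. Proof of Theorem 3

**The problems.** Views lie in $\mathbb R^n$. Let $h_j(x)$ be $x_j$ clipped to $[-B,B]$, and let $\mathcal H=\{\pm h_1,\dots,\pm h_n\}$. In problem $J$, coordinate $J$ is a uniform sign shared by all views of an instance, and it determines the class. The other coordinates are *decoys*, independent of it and of each other.

- In case (a), $x_j=\sqrt\theta\,z_j+\sqrt{1-\theta}\,\epsilon_j$. Both variables are standard Gaussian. The instance fixes $z_j$, and each view draws its own $\epsilon_j$.
- In case (b), $B=1$. With probability $\theta$, the instance fixes a uniform sign for all its views. Otherwise each view draws its own sign.

Given the class, the decoy vectors of two views are $\theta$-correlated Gaussian or sign vectors. Conditional expectation of one given the other multiplies Hermite or Fourier components of degree $d$ by $\theta^d$. This proves (A2). Assumptions (A1) and (A3) are immediate.

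The oracle returns $\pm h_J$ only if it strictly beats all decoys. It breaks ties among decoys in a fixed order.

Fix a finite array of views. Let $X$ be the unclipped values of one decoy on this array, and let $Y$ be the values of the class coordinate.

**Lemma 3.** *Let $w$ be any weight vector, $\tau\ge0$ and $p\ge1/n$. Then*

$$\Pr[w\cdot X>\tau]<p\quad\Longrightarrow\quad\Pr[w\cdot Y>\tau]\le Ap^\lambda.$$

*Here $A=C\sqrt{\ln n}$ in case (a), and $A=\exp\big(1+4\sqrt{(m+2)\ln n}\big)$ in case (b).*

We first deduce the theorem. We may assume $Q\le n$. Draw in advance an array of $n$ instances with $\min\{m,n\}$ views each.

**A run without classes.** Let $X_1,\dots,X_n$ be independent decoy columns on this array. In the *null run*, the method receives these $n$ columns and is stopped at cost $Q$. In the *real run*, it uses the same internal randomness, but column $J$ is replaced by $Y$. Here $J$ is uniform, and $(J,Y)$ is independent of the null run. In case (a), clipping occurs with probability at most $2n^3e^{-B^2/2}=o(1)$, and we exclude this event.

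**Control of all queries at once.** We use the $\epsilon$-net theorem [7]. For a family of VC dimension $v$ and $n\ge\max\{v,8/p\}$ independent samples, the probability that some member of measure at least $p$ contains no sample is at most $2(2en/v)^v2^{-pn/2}$.

Apply this to open halfspaces on a given set of $D$ views, with $v=D+1$ and

$$p_D=20D(\ln n)/n.$$

There are at most $n^{2D}$ such sets. Summing over all $D$ with $p_D\le1$, the failure probability is $o(1)$.

Outside this event, take any $w$ with $D\ge1$ nonzero entries, and let $\tau(w)=\max_j|w\cdot X_j|$. No column lies in $\{w\cdot X>\tau(w)\}$, so this halfspace has probability below $p_D$. This covers adaptively chosen weights, and it is trivial when $p_D>1$.

**Comparing the runs.** The null run evaluates, receives or lists at most $Q$ coordinates. It uses coordinate $J$ with probability at most $Q/n$. If it does not, the two runs coincide unless $|w\cdot Y|>\tau(w)$ for some null query $w$.

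Condition on the null run. By Lemma 3 and the symmetry of $Y$, this last event has probability at most

$$\sum_{\text{queries}}2Ap_D^\lambda\le40AQ\,n^{-\lambda}\ln n,$$

where we used $\lambda\le1$ and $\sum D\le Q$.

If the runs coincide and coordinate $J$ is unused, the output on a fresh view is independent of its class. Its error is then at least $1/2$. Hence

$$\tfrac12\le o(1)+Q/n+40AQ\,n^{-\lambda}\ln n.$$

This gives $Q\ge cn^\lambda/(A\ln n)$, which proves both parts. ∎

#### A.5.1. Proof of Lemma 3

Assume $w\ne0$. Let $W_i=\sum_lw_{il}$, so that $w\cdot Y$ is a sum of the $W_i$ with independent uniform signs.

**Case (a).** The Gaussian variable $w\cdot X$ has variance

$$\sigma^2=\sum_i\Big(\theta W_i^2+(1-\theta)\sum_lw_{il}^2\Big)\ge\lambda\sum_iW_i^2.$$

With $u=\tau/\sigma$, Hoeffding's inequality gives $\Pr[w\cdot Y>\tau]\le e^{-\lambda u^2/2}$.

If $u\ge\sqrt{2\ln n}$, then $e^{-u^2/2}\le p$. Otherwise the Gaussian tail bound $p\ge ce^{-u^2/2}/(1+u)$ gives $e^{-u^2/2}\le Cp\sqrt{\ln n}$. Both cases imply the claim.

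**Case (b).** We need the following inequality, proved in Appendix A.5.2. For all real $t$,

$$\theta\cosh t+(1-\theta)\cosh^m(t/m)\ge\cosh^{1/\lambda}(\lambda t).\tag{10}$$

Let $\Lambda(t)=\ln Ee^{t\,w\cdot X}$. Instance $i$ contributes the factor

$$\theta\cosh(tW_i)+(1-\theta)\prod_l\cosh(tw_{il})$$

to $e^{\Lambda(t)}$. By convexity of $\ln\cosh$, the product is at least $\cosh^m(tW_i/m)$. Eqn. 10 therefore gives

$$\ln Ee^{\lambda t\,w\cdot Y}\le\lambda\Lambda(t).\tag{11}$$

Tilt the law of $X$ by the density $e^Z$, where $Z=t\,w\cdot X-\Lambda(t)$. Let $\mathrm{KL}(t)$ be the mean of $Z$ under the tilted law. We claim that its variance is at most $(m+2)\,\mathrm{KL}(t)$.

Both quantities add over instances, so it suffices to treat one. Each sign pattern has probability at least $(1-\theta)2^{-m}\ge e^{-m}$, so the likelihood ratio $R$ is at most $e^m$. Now take expectations under the original law in

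$$R\ln^2R\le\big(2+(\ln R)_+\big)(R\ln R-R+1).$$

For $R=e^{-u}\le1$, this inequality is $e^u\ge1+u+u^2/2$. For $R=e^u\ge1$, it is $\tanh(u/2)\le u/2$. The claim follows.

Let $\ell=\ln(1/p)\le\ln n$. The lemma is trivial if $\ell\le1$. Otherwise choose $\kappa>0$ such that

$$\kappa+d+1=\ell,\qquad d=2\sqrt{(m+2)\kappa}.$$

The function $\mathrm{KL}(t)$ increases continuously from $0$ to $-\ln\Pr[w\cdot X=\|w\|_1]$. If this limit is at most $\kappa$, the maximal value of $w\cdot X$ has probability at least $p$. Then $\tau\ge\|w\|_1$, and $\Pr[w\cdot Y>\tau]=0$.

Otherwise take $t>0$ with $\mathrm{KL}(t)=\kappa$. By Chebyshev's inequality, $|Z-\kappa|<d$ has tilted probability at least $3/4$. Under the original law,

$$\Pr[Z>\kappa-d]\ge\tfrac34e^{-\kappa-d}\ge p.$$

The hypothesis on $\tau$ forces $t\tau-\Lambda(t)>\kappa-d$. Markov's inequality and Eqn. 11 give

$$\Pr[w\cdot Y>\tau]\le e^{-\lambda(t\tau-\Lambda(t))}\le e^{-\lambda(\ell-1-2d)}\le Ap^\lambda.\qquad∎$$

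#### A.5.2. Proof of Eqn. 10

For $\theta=0$ the two sides are equal. Assume $\lambda\le1/12$ and, by symmetry, $t>0$. For $s>0$, define

$$\psi(s)=\frac{\ln\cosh(st)}s=\int_0^t\tanh(sv)\,dv.$$

Eqn. 10 says that $\theta e^{\psi(1)}+(1-\theta)e^{\psi(1/m)}\ge e^{\psi(\lambda)}$. By Eqn. 1, it suffices to show that $e^\psi$ lies above its tangent at $\lambda$ at the two points $1/m$ and $1$.

**The point $1/m$.** Put $u=st$, $b=\tanh u$, and

$$I(u)=u\tanh u-\ln\cosh u=\sum_{j\ge1}\frac{b^{2j}}{2j(2j-1)}.$$

Then $\psi'=I/s^2$ and $\psi''=-\big(2I-u^2(1-b^2)\big)/s^3$. The series gives $b^2/2\le I\le b^2/2+(\ln2-\frac12)b^4$. Since $u\ge b$,

$$2I-u^2(1-b^2)\le2(\ln2)b^4\le8(\ln2)I^2.$$

Hence $\psi'^2+\psi''\ge0$ for $s\le1/6$. So $e^\psi$ is convex on an interval containing both $1/m$ and $\lambda$.

**The point $1$.** We must show that

$$e^{\psi(1)-\psi(\lambda)}\ge1+(1-\lambda)I(\lambda t)/\lambda^2.$$

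The left side increases with $t$. Also $I(u)\le\min\{u^2/2,\ln2\}$ and $\psi(\lambda)\le\lambda t^2/2$. It therefore suffices to prove

$$\cosh t\ge e^{\lambda t^2/2}\big(1+(1-\lambda)t^2/2\big)\qquad\text{for }t\le t_1:=\sqrt{2\ln2}/\lambda.$$

Let $v=t^2/2$. If $\lambda v\le1$, use $e^{\lambda v}\le1+\lambda v+\lambda^2v^2$. The right side is then at most

$$1+v+\lambda v^2+\lambda^2v^3\le1+v+v^2/6+v^3/90\le\cosh t.$$

Otherwise $\sqrt{2/\lambda}\le t\le t_1$. We have $\ln\cosh t\ge t-\ln2$. We also have $\ln(1+t^2/2)\le t/4+3/2$, since $\ln(1+t^2/2)-t/4$ is largest at $t=4+\sqrt{14}$, where it is below $1.498$. It remains to check that

$$3t/4-\lambda t^2/2\ge3/2+\ln2=2.193\ldots$$

The left side is concave in $t$. At $t=\sqrt{2/\lambda}$ it is at least $\frac34\sqrt{24}-1>2.6$. At $t=t_1$ it is at least $12\big(\frac34\sqrt{2\ln2}-\ln2\big)>2.27$. ∎

### A.6. Proof of Proposition 1

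Write $h_t=a_ty_1+r_t$, where $\Pi r_t=0$ and $\|r_t\|^2\le1-a_t^2$. The form $E[f(x)f'(x')]$ is positive semidefinite. Compare $h_{t+1}$ with $y_1$ in Eqn. 5. Since $\alpha=0$, Cauchy–Schwarz and (A2) give

$$a_t\le a_ta_{t+1}+\theta\sqrt{1-a_t^2}\sqrt{1-a_{t+1}^2}.$$

For $a_t>0$, this rearranges to

$$\sqrt{\frac{1-a_{t+1}}{1+a_{t+1}}}\le\frac{\theta(1+a_t)}{a_t}\sqrt{\frac{1-a_t}{1+a_t}}.$$

The factor $\theta(1+a_t)/a_t$ is below 1 when $a_t>\theta/(1-\theta)$, and it does not increase as $a_t$ grows. This proves geometric convergence.

For the converse, let a view be $(y_1,b)$, where $b$ is a sign of mean $a_0$, independent of $y_1$. With probability $\theta$ the instance fixes $b$, and otherwise each view redraws it. Then (A2) holds. Take $\mathcal H=\{\pm y_1,\pm y_1b\}$ and $h_0=y_1b$. In Eqn. 5, $y_1$ scores $a_0$ and $h_0$ scores $\theta+(1-\theta)a_0^2$. The second score exceeds the first by

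$$(1-a_0)\big(\theta-(1-\theta)a_0\big)>0.$$

Their negatives have negative scores, so $h_0$ is the unique maximizer. ∎
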